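# Sharp Dependence on Measurable Coefficients for Degenerate $p$-Laplace Problems: the Critical Exponent $p=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the modulus of continuity, in the supremum norm, of the map that sends a measurable uniformly elliptic matrix of coefficients to the solution of a degenerate Dirichlet problem in dimension $N\ge2$. The domain and the boundary datum are Lipschitz, and the source is bounded and of one sign, possibly zero. For the $p$-Laplacian with $2\le p\le4$ this map is Lipschitz continuous, with no assumption on the critical set. For $p>4$, and for the orthotropic $p$-Laplacian with $p>2$, it has the modulus $t\sqrt{\log(1/t)}$. Examples on a cube show that this modulus cannot be improved, in the first case even for scalar coefficients. For the $p$-Laplacian with $2\le p\le4$ we also derive first order optimality conditions for control in the coefficients, provided that the critical set of the optimal state has measure zero.

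**Keywords.** Degenerate Dirichlet problem, control in coefficients, weighted Sobolev inequality, laminates

**Mathematics Subject Classification (2020).** 35J92, 35B30, 35J70, 49K20.

## 1. Introduction

This article asks how far the solution of a degenerate quasilinear equation can move when its leading coefficients are changed. For $p\ge2$ and $\kappa\ge0$ we consider the problem

$$-\operatorname{div}A_{\mathcal U}(\nabla y)+\kappa|y|^{p-2}y=f\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega, \tag{1}$$

where the flux is one of the following:

$$A_{\mathcal U}(\xi)=(\mathcal U\xi\cdot\xi)^{\frac{p-2}2}\,\mathcal U\xi,\qquad \mathcal U(x)\text{ symmetric}, \tag{P}$$

$$A_{\mathcal U}(\xi)=\mathcal U\operatorname{diag}\{|\xi_1|^{p-2},\dots,|\xi_N|^{p-2}\}\,\xi,\qquad \mathcal U(x)\text{ diagonal}. \tag{O}$$

The matrix $\mathcal U$ is measurable and uniformly elliptic. With $\mathcal U=a^{2/p}I$, flux (P) gives the weighted $p$-Laplacian $\operatorname{div}(a|\nabla y|^{p-2}\nabla y)$. The orthotropic flux (O) is the one used by Kogut, Kupenko and Leugering [10], who treat $\mathcal U$ as a control.

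First order methods in control and in inverse problems need bounds for the difference quotients of $\mathcal U\mapsto y(\mathcal U)$. For $p>2$ the linearized operator degenerates where $\nabla y$, or one of its components, vanishes. The energy inequality then gives only $\|y(\mathcal U)-y(\mathcal V)\|_{W^{1,p}}\le C\|\mathcal U-\mathcal V\|_\infty^{2/p}$. In [10] the map is shown to be continuous, and a bound for quasi-adjoint states, the $\mathcal H$-property, is taken as a hypothesis. Hannukainen, Hyvönen and Mustonen [6] prove Hölder continuity, and they obtain differentiability after smoothing the equation. Casas, Kogut and Leugering [3] also regularize. Other authors linearize at solutions without critical points [1], or pass to the limit in spaces with degenerate weights [2, 16]. Sobolev inequalities with the weight $|\nabla y|^{p-2}$ are due to Damascelli and Sciunzi [4]. They rely on second derivatives and on a positive source, and neither is available here. We know of no earlier estimate of Lipschitz or almost Lipschitz type in the supremum norm for measurable coefficients and $p>2$.

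Let $\Omega$ and $g$ be Lipschitz, and let $f$ be bounded and of one sign. We show that the modulus of continuity of $\mathcal U\mapsto y(\mathcal U)$, from $L^\infty$ to $L^\infty$, is at most a constant times

$$\begin{cases}t&\text{for (P) with }2\le p\le4,\\ t\sqrt{\log(1/t)}&\text{for (P) with }p>4\text{ and for (O) with }p>2.\end{cases}$$

In every dimension $N\ge2$ the second bound is attained on a cube, with $\kappa=0$, $f=0$, affine $g$ and suitable ellipticity bounds. The exponent $4$ is therefore an exact threshold. Sources that change sign are not treated. The precise statements are in Section 3.

In Section 4 we prove the main tool, a Sobolev inequality for the linearized operator. It uses the div-curl structure [14] and a potential estimate in the manner of Hedberg [7]. The upper bounds follow in Section 5. There we also use the classical device of bending a solution into a strict supersolution (compare [8]).

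Section 6 contains the examples. We build almost insulating walls from iterated laminates, a technique that goes back to [5, 12, 13], and arrange them into a resistor network. Logarithmic bounds that do not depend on the conductances are known for linear networks [15], and they suggested the form of the modulus. In Section 7 we derive optimality conditions for (P) with $2\le p\le4$.

## 2. Notation and preliminaries

Throughout, $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain, $N\ge2$, $2\le p<\infty$ and $q=p/(p-1)$. We write $\|\cdot\|_r$ for the norm of $L^r$. For $0<\alpha\le\beta$, let $\mathcal M^{\alpha,\beta}$ be the set of measurable symmetric matrix fields with eigenvalues in $[\alpha,\beta]$. In case (O) they are also required to be diagonal.

**Remark 2.1.** For $p>2$ this is exactly the class of matrices admitted in [10]. Indeed, the flux is assumed there to be monotone. Differentiating the monotonicity inequality at $\xi=e_j$ gives $(\mathcal Ue_j\cdot\eta)\eta_j\ge0$ for all $\eta$, so $\mathcal Ue_j$ is parallel to $e_j$.

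**Monotonicity.** Put $|\zeta|_\xi^2=|\xi|^{p-2}|\zeta|^2$ in case (P) and $|\zeta|_\xi^2=\sum_i|\xi_i|^{p-2}\zeta_i^2$ in case (O). The matrix $D_\xi A_{\mathcal U}(\xi)$ is symmetric, and its quadratic form is comparable to $|\cdot|_\xi^2$. Integration along a segment gives $A_{\mathcal U}(\xi+\eta)-A_{\mathcal U}(\xi)=B\eta$, where $B$ is symmetric and $B\zeta\cdot\zeta$ is comparable to $|\zeta|_\xi^2+|\zeta|_\eta^2$. Hence

$$B\eta\cdot\eta\ge c\big(|\eta|_\xi^2+|\eta|^p\big), \tag{2}$$

$$|B\eta\cdot\zeta|\le C(B\eta\cdot\eta)^{1/2}\big(|\zeta|_\xi^2+|\eta|^{p-2}|\zeta|^2\big)^{1/2}. \tag{3}$$

For $\mathcal U,\mathcal V\in\mathcal M^{\alpha,\beta}$ we also have

$$|(A_{\mathcal U}(\xi)-A_{\mathcal V}(\xi))\cdot\eta|\le C|\mathcal U-\mathcal V|\,|\xi|^{p/2}|\eta|_\xi. \tag{4}$$

**Interpolation.** If $\varphi\in W_0^{1,p}(\Omega)\cap C^{0,\gamma}(\overline\Omega)$, extension by zero and Poincaré's inequality give

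$$\|\varphi\|_\infty\le C[\varphi]_{C^{0,\gamma}}^{1-\vartheta}\|\nabla\varphi\|_p^{\vartheta},\qquad\vartheta=\frac{\gamma p}{N+\gamma p}. \tag{5}$$

**Lemma 2.2** (Stampacchia [9, Ch. II, Lemma B.1]). *Let $\omega\ge0$ be nonincreasing on $[k_0,\infty)$. Assume that $\omega(k+h)\le(T/h)^s\omega(k)^{1+\delta}$ for all $k\ge k_0$ and $h>0$, where $s,\delta>0$. Then $\omega(k)=0$ for $k\ge k_0+C(s,\delta)\,T\,\omega(k_0)^{\delta/s}$.*

**Laminates.** A laminate of finite order is a probability measure on matrices obtained from a Dirac mass by finitely many splittings. Each splitting replaces an atom by two atoms with the same barycenter whose difference has rank at most one.

**Lemma 2.3** ([13, Lemma 3.2]). *Let $\nu=\sum_i\nu_i\delta_{F_i}$ be a laminate of finite order with barycenter $F$, and let $R$ be a rectangle. For every small $\varepsilon>0$ there is a Lipschitz map $\Xi$ on $R$ such that $\Xi=Fx$ on $\partial R$, $|\Xi-Fx|\le\varepsilon$, and $|\{|\nabla\Xi-F_i|<\varepsilon\}|=\nu_i|R|$ for all $i$.*

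## 3. Setting of the problem and main results

We assume that

$$\kappa\ge0,\qquad g\in C^{0,1}(\overline\Omega),\qquad f\in L^\infty(\Omega),\qquad f\ge0. \tag{6}$$

The case $f\le0$ follows by changing the sign of $y$. For $\mathcal U\in\mathcal M^{\alpha,\beta}$, problem (1) has a unique weak solution $y(\mathcal U)\in g+W_0^{1,p}(\Omega)$. Unless we say otherwise, constants depend only on $\Omega,p,\alpha,\beta,\kappa,\|f\|_\infty$ and $\|g\|_{C^{0,1}}$.

**Proposition 3.1.** *There are $\gamma\in(0,1)$ and $K$ such that $u=y(\mathcal U)$ satisfies $\|u\|_{C^{0,\gamma}(\overline\Omega)}+\|\nabla u\|_p\le K$ and*

$$\int_{\Omega\cap B_r(x)}|\nabla u|^p\le Kr^{N-p+\gamma p}\qquad\text{for }x\in\Omega,\ 0<r\le2\operatorname{diam}\Omega. \tag{7}$$

*Proof.* The first bound is the De Giorgi estimate [11, Ch. 4]. For (7), let $\chi$ be a cut-off function between $B_r(x)$ and $B_{2r}(x)$. Test (1) with $\chi^p(u-u(x))$ if $B_{2r}(x)\subset\Omega$, and with $\chi^p(u-g)$ otherwise. In both cases the second factor is $O(r^\gamma)$ on the support of $\chi$. □

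**Theorem 3.2.** *Assume* (6), *and let the flux be* (P) *with $2\le p\le4$. Then*

$$\|y(\mathcal U)-y(\mathcal V)\|_\infty\le C\|\mathcal U-\mathcal V\|_\infty\qquad\text{for all }\mathcal U,\mathcal V\in\mathcal M^{\alpha,\beta}.$$

**Theorem 3.3.** *Assume* (6), *and let the flux be* (P) *or* (O) *with any $p\ge2$. If $\mathcal U,\mathcal V\in\mathcal M^{\alpha,\beta}$ and $\|\mathcal U-\mathcal V\|_\infty\le t\le\frac12$, then*

$$\|y(\mathcal U)-y(\mathcal V)\|_\infty\le Ct\sqrt{\log(1/t)}.$$

**Theorem 3.4.** *Let $\Omega=(0,1)^N$, $\kappa=0$, $f=0$ and $g=x_1$. Let the flux be* (P) *with $p>4$ or* (O) *with $p>2$. There are positive constants $\alpha,\beta,c,t_0$, depending only on $N$ and $p$, such that for every $t\in(0,t_0)$ one can find $\mathcal U,\mathcal V\in\mathcal M^{\alpha,\beta}$ with*

$$\|\mathcal U-\mathcal V\|_\infty\le t,\qquad\|y(\mathcal U)-y(\mathcal V)\|_\infty\ge ct\sqrt{\log(1/t)}.$$

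*In case* (P), *$\mathcal U(x)$ and $\mathcal V(x)$ are multiples of the identity.*

Both coefficients in Theorem 3.4 depend on $t$. The theorem concerns the uniform modulus of continuity on $\mathcal M^{\alpha,\beta}$.

## 4. Some auxiliary results

For $u\in W^{1,p}(\Omega)$ we write

$$d\mu=|\nabla u|^p\,dx,\qquad\|\nabla\psi\|_w^2=\int_\Omega|\nabla u|^{p-2}|\nabla\psi|^2\,dx.$$

The weight may vanish on a large set. Nevertheless, if $\|\nabla\psi\|_w$ is small and $p\le4$, then $\psi\nabla u$ is almost curl free. The next result exploits this.

**Proposition 4.1.** *Let $2\le p\le4$, and let $u\in W^{1,p}(\Omega)$ satisfy* (7). *Let $\sigma$ be a vector field with*

$$\sigma\cdot\nabla u\ge c_0|\nabla u|^p,\qquad|\sigma|\le c_0^{-1}|\nabla u|^{p-1},\qquad\operatorname{div}\sigma\in L^\infty(\Omega).$$

*There are $\delta\in(0,\frac12)$ and $C$, depending only on $N,p,c_0,\gamma,K$ and $\operatorname{diam}\Omega$, with the following property. If $\psi\in W_0^{1,p}(\Omega)$, $0\le\psi\le1$ and $U=\{\psi>0\}$, then*

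$$\int_\Omega\psi^2\,d\mu\le C\mu(U)^\delta\Big(\mu(U)^{1/2}\|\nabla\psi\|_w+\int_\Omega\psi\,|\operatorname{div}\sigma|\,dx\Big). \tag{8}$$

*Proof. Step 1: a div-curl inequality.* Let $I_1F=|x|^{1-N}*F$, and let $\Gamma$ be the fundamental solution of the Laplacian. For smooth compactly supported fields $\xi$ and $\tau$, put $(\operatorname{curl}\xi)_{ij}=\partial_i\xi_j-\partial_j\xi_i$. Then

$$\xi_j=\partial_j\sum_i\partial_i\Gamma*\xi_i+\sum_i\partial_i\Gamma*(\operatorname{curl}\xi)_{ij}.$$

We multiply by $\tau_j$, sum over $j$ and integrate by parts in the first term. This gives

$$\Big|\int\tau\cdot\xi\Big|\le C\int|\operatorname{div}\tau|\,I_1|\xi|+C\int|\operatorname{curl}\xi|\,I_1|\tau|. \tag{9}$$

Mollifications of $|x|^{1-N}$ are bounded by $C|x|^{1-N}$. Hence (9) extends to compactly supported $\xi\in L^p$ and $\tau\in L^q$ for which $\operatorname{curl}\xi$ and $\operatorname{div}\tau$ are integrable.

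We take $\xi=\psi\nabla u$ and $\tau=\psi\sigma$, extended by zero. Put $D=\chi_U|\nabla u|$, so that $\|D\|_p^p=\mu(U)$. The product rule holds on $\mathbb R^N$, as one sees by approximating $\psi$ in $W_0^{1,p}(\Omega)$. Moreover, $\nabla\psi=0$ a.e. outside $U$. Therefore

$$|\operatorname{curl}\xi|\le CD|\nabla\psi|,\qquad|\operatorname{div}\tau|\le CD^{p-1}|\nabla\psi|+\psi|\operatorname{div}\sigma|,$$

and (9) yields

$$\int\psi^2d\mu\le C\int\big(D^{p-1}|\nabla\psi|+\psi|\operatorname{div}\sigma|\big)I_1D+C\int D|\nabla\psi|\,I_1(D^{p-1}). \tag{10}$$

*Step 2: the potentials.* Fix $x\in\Omega$, put $R=2\operatorname{diam}\Omega$, and let $\langle F\rangle_r$ denote the mean of $F$ over $B_r(x)$. For $F\ge0$ supported in $\overline\Omega$ we have $I_1F(x)\le C\int_0^R\langle F\rangle_r\,dr$. By (7), for $0<\theta<1$,

$$\langle D^p\rangle_r^{1/p}\le C\min\{r^{\gamma-1},\,r^{-N/p}\mu(U)^{1/p}\}\le Cr^{(\gamma-1)(1-\theta)-N\theta/p}\mu(U)^{\theta/p}.$$

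Fix $\theta$ so small that the exponent of $r$ exceeds $-1$, and put $\delta=\theta/p$. Then $\int_0^R\langle D^p\rangle_r^{1/p}dr\le C\mu(U)^\delta$.

Let $D_*=(\mathsf M D^{p-1})^{1/(p-1)}$, where $\mathsf M$ is the Hardy–Littlewood maximal operator. Then $D\le D_*$ a.e., and $\|D_*\|_p^p\le C\mu(U)$ by the maximal theorem in $L^q$. Since $\langle D^{p-1}\rangle_r\le D_*(x)^{p-2}\langle D^p\rangle_r^{1/p}$, we obtain

$$I_1D\le C\mu(U)^\delta,\qquad I_1(D^{p-1})\le C\mu(U)^\delta D_*^{p-2}\qquad\text{in }\Omega. \tag{11}$$

*Step 3: conclusion.* By the Cauchy–Schwarz inequality, $\int D^{p-1}|\nabla\psi|\le\mu(U)^{1/2}\|\nabla\psi\|_w$ and

$$\int D\,D_*^{p-2}|\nabla\psi|\le\|\nabla\psi\|_w\Big(\int_{\{D>0\}}D^{4-p}D_*^{2p-4}\Big)^{1/2}\le C\mu(U)^{1/2}\|\nabla\psi\|_w.$$

The last inequality uses $D^{4-p}\le D_*^{4-p}$, and this is the only place where $p\le4$ is needed. Inserting these bounds and (11) into (10) proves (8). □

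**Corollary 4.2.** *Under the assumptions of Proposition* 4.1, *suppose that $\operatorname{div}\sigma$ does not change sign. Then there is $r>2$ such that*

$$\|\varphi\|_{L^r(\mu)}\le C\|\nabla\varphi\|_w\qquad\text{for all }\varphi\in W_0^{1,p}(\Omega).$$

*Proof.* Now $\int\psi|\operatorname{div}\sigma|=|\int\sigma\cdot\nabla\psi|\le C\mu(U)^{1/2}\|\nabla\psi\|_w$, so the last term of (8) can be dropped. By truncation and homogeneity we may assume that $\varphi$ is bounded and $\|\nabla\varphi\|_w\le1$.

Put $\mu_j=\mu(\{|\varphi|>2^j\})$ for $j\in\mathbb Z$. With $\psi=\min\{1,(2^{-j}|\varphi|-1)_+\}$ we get $\mu_{j+1}\le C2^{-j}\mu_j^{1/2+\delta}$. Let $s=2/(1-2\delta)$. The finite number $S=\sup_j2^{js}\mu_j$ then satisfies $S\le CS^{1/2+\delta}$, so $S\le C$. Since $\mu(\Omega)\le C$, the claim holds for every $r<s$. □

## 5. Stability estimates

In this section $u=y(\mathcal U)$, $v=y(\mathcal V)$, $\sigma=A_{\mathcal U}(\nabla u)$, and $t>0$ is an upper bound for $\|\mathcal U-\mathcal V\|_\infty$. The roles of $u$ and $v$ can be exchanged, so it suffices to bound $v-u$ from above.

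*Proof of Theorem* 3.2. Put $z=v-u$ and $U_k=\{z>k\}$ for $k\ge0$. We subtract the two equations and test with $(z-k)_+$. Where $v>u$ we have $|v|^{p-2}v-|u|^{p-2}u\ge c|u|^{p-2}z$. Hence (2), (4) and Young's inequality give

$$\int_{U_k}\big(|\nabla u|^{p-2}|\nabla z|^2+|\nabla z|^p\big)+\kappa\int_{U_k}|u|^{p-2}z(z-k)\le Ct^2\mu(U_k). \tag{12}$$

Let $k\ge t$, $h>0$ and $\psi=\min\{1,(z-k)_+/h\}$. By (12),

$$\|\nabla\psi\|_w\le C\frac th\,\mu(U_k)^{1/2},\qquad\kappa\int|u|^{p-2}\psi\le C\frac{t^2}{kh}\,\mu(U_k)\le C\frac th\,\mu(U_k).$$

Next we use $f\ge0$, the equation for $u$ tested with $\psi$, and the boundedness of $u$:

$$\int\psi|\operatorname{div}\sigma|\le\int\psi\big(f+\kappa|u|^{p-1}\big)\le\int\sigma\cdot\nabla\psi+2\kappa\int|u|^{p-1}\psi\le C\frac th\,\mu(U_k).$$

Proposition 4.1 now yields

$$\mu(U_{k+h})\le C\frac th\,\mu(U_k)^{1+\delta}.$$

By Lemma 2.2, $\mu(U_k)=0$ for $k=Ct$. For this $k$, inequality (12) shows that $\nabla(z-k)_+=0$. Thus $z\le Ct$ in all of $\Omega$, including the critical set of $u$. □

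*Proof of Theorem* 3.3. Let $M=\|u\|_\infty$ and $0<\epsilon\le1$. Define

$$\phi(s)=s+\epsilon\big(2M^2+Ms-\tfrac12s^2\big),\qquad\bar u=\phi(u).$$

For $|s|\le M$ we have

$$0\le\phi(s)-s\le C\epsilon,\qquad1\le\phi'(s)\le C,\qquad\phi''=-\epsilon,\qquad\phi(s)\ge s\phi'(s).$$

By homogeneity, $A_{\mathcal U}(\nabla\bar u)=\phi'(u)^{p-1}\sigma$. Let $\varphi\in W_0^{1,p}(\Omega)$ be bounded and nonnegative. Testing the equation for $u$ with $\phi'(u)^{p-1}\varphi$ and using $f\ge0$, we find

$$\int A_{\mathcal U}(\nabla\bar u)\cdot\nabla\varphi+\kappa\int|\bar u|^{p-2}\bar u\,\varphi\ge\int f\varphi+c\epsilon\int\varphi\,d\mu. \tag{13}$$

For $k\ge0$ put $\varphi_k=(v-\bar u-k)_+$ and $U_k=\{\varphi_k>0\}$. The function $\varphi_k$ vanishes on $\partial\Omega$, because $\bar u\ge u$. We subtract (13) from the equation for $v$. The difference of the zero order terms is nonnegative, so

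$$\int\big(A_{\mathcal V}(\nabla v)-A_{\mathcal V}(\nabla\bar u)\big)\cdot\nabla\varphi_k+c\epsilon\int\varphi_k\,d\mu\le\int\big(A_{\mathcal U}(\nabla\bar u)-A_{\mathcal V}(\nabla\bar u)\big)\cdot\nabla\varphi_k.$$

By (2), (4) and Young's inequality,

$$\|\nabla\varphi_k\|_p^p+\epsilon\int\varphi_k\,d\mu\le C_1t^2\mu(U_k). \tag{14}$$

With $h=2C_1t^2/\epsilon$, this gives $\mu(U_{k+h})\le\frac12\mu(U_k)$. Using (14) once more, we get $\|\nabla\varphi_{jh}\|_p^p\le C2^{-j}$ for $j\in\mathbb N$.

The Hölder seminorms of the functions $\varphi_k$ are uniformly bounded. By (5), there is therefore $j\le C\log(1/t)$ with $\|\varphi_{jh}\|_\infty\le t$. Consequently,

$$v-u\le C\epsilon+C\frac{t^2}\epsilon\log\frac1t+t.$$

The choice $\epsilon=t\sqrt{\log(1/t)}$ completes the proof. □

## 6. Sharpness of the estimates

We begin with a composite that behaves like the homogeneous medium under the field $e_1$, but almost insulates small transversal perturbations.

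Let $\perp$ denote rotation of $\mathbb R^2$ by $\pi/2$. We identify a triple $(\xi,\sigma,\eta)$ of planar vectors with the $3\times2$ matrix whose rows are $\xi,\sigma^\perp,\eta$. A splitting is thus admissible if the jumps of $\xi$, $\sigma^\perp$ and $\eta$ are parallel to one vector.

**Lemma 6.1.** *Let $p>4$. There is $C=C(p)$ such that for every $m\in\mathbb N$ there is a laminate $\nu$ of finite order, with barycenter $(e_1,e_1,e_2)$, for which*

$$\int|\xi|^{p-2}|\eta|^2\,d\nu=2^{-m}.$$

*Each of its atoms satisfies $|\xi|\le C$, $|\eta|\le C^m$ and $\sigma=a|\xi|^{p-2}\xi$ with $C^{-1}\le a\le C$.*

*Proof.* Define $\lambda\in(0,1)$ by $\lambda^{p-4}=\frac14$. For a unit vector $e$ put $\tau_\pm=\lambda e\pm\sqrt{1-\lambda^2}\,e^\perp$. All splittings below have equal weights.

First split $(e,e,e^\perp)$ into the two triples $(e,\tau/\lambda,\tau^\perp/\lambda)$, where $\tau=\tau_\pm$. The jumps are parallel to $e$. Then split each of these into

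$$\big(\lambda\tau,\ \lambda^{p-1}\tau,\ 2\tau^\perp/\lambda\big)\qquad\text{and}\qquad\big(2e-\lambda\tau,\ (2/\lambda-\lambda^{p-1})\tau,\ 0\big). \tag{15}$$

Since $e\cdot\tau=\lambda$, the jumps are parallel to $\tau^\perp$.

The second triple in (15) has the form $(\xi,\sigma,0)$ with $\xi\cdot\sigma=2-\lambda^p>0$. Choose a symmetric positive definite matrix that maps $\xi$ to $\sigma$. Let $b_1\le b_2$ be its eigenvalues, with unit eigenvectors $n$ and $n^\perp$. The positive numbers $c_\pm=b_2\pm\sqrt{b_2^2-b_1b_2}$ have arithmetic mean $b_2$ and harmonic mean $b_1$. Hence the triple splits into $(\xi_\pm,c_\pm\xi_\pm,0)$, where

$$\xi_\pm=\frac{b_1}{c_\pm}(\xi\cdot n)\,n+(\xi\cdot n^\perp)\,n^\perp\ne0.$$

These atoms have the required form, with $a=c_\pm|\xi_\pm|^{2-p}$. By symmetry, the two values of $a$ can be taken independent of $e$ and of the choice of $\tau$.

The first triple in (15) is $(\tau,\tau,\tau^\perp)$ with its components multiplied by $\lambda$, $\lambda^{p-1}$ and $2/\lambda$. This scaling preserves both the admissibility of splittings and the values of $a$. So we can repeat the procedure on these triples. After $m$ rounds, the atoms with $\eta\ne0$ have total mass $2^{-m}$ and satisfy $a=1$, $|\xi|=\lambda^m$, $|\eta|=(2/\lambda)^m$. The integral therefore equals $(2\lambda^{p-4})^m=2^{-m}$. □

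*Proof of Theorem* 3.4. Constants now depend only on $N$ and $p$. Let $L$ be a large even integer, and put

$$n=L^2,\qquad\Lambda=2^n,\qquad H=\Lambda^{-8},\qquad d=\Lambda^{-14},\qquad m=30n.$$

Let $0<t\le\Lambda^{-K_0}$, where $K_0=K_0(N,p)$ is large. We shall construct coefficients whose solutions differ by at least $cLt$. The theorem follows on taking, for given $t$, the largest even $L$ with $2^{-K_0L^2}\ge t$.

We write $x=(x_1,x_2,x')$ and describe all sets in the variables $(x_1,x_2)$. If $N\ge3$, fix $\zeta\in C_0^\infty((0,1)^{N-2})$ with $\zeta\ge0$ and $\int\zeta\,dx'=1$. If $N=2$, put $\zeta=1$.

*Step 1: the network.* Place consecutive intervals $I_0',I_1,I_1',\dots,I_n,I_n'$ in the interior of $(0,1)$, with $|I_k|=2^kH$ and $|I_k'|=d$. For $0\le j\le L$ let $C_j=\{x_1\in(0,1):|x_1-j/L|<H\}$. We use the following sets.

- The *contacts* are $P_{jk}=C_j\times I_k$.
- The *wire* $W_{jk}$ is the part of $(0,1)\times I_k$ between $P_{jk}$ and $P_{j+1,k}$. Its length is $\ell=1/L-2H$. The union of the wires is $W$.
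- The *links* are $C_j\times(I_k\cup I_k'\cup I_{k+1})$, for $1\le j\le L-1$, $1\le k\le n-1$ and $j\equiv k\pmod2$.
- The *walls* are the rectangles that remain of the *gaps* $(0,1)\times I_k'$ when the links are removed.

The links are disjoint and form the pattern of a brick wall. Note that $|W|\le C\Lambda H$. The contacts and links have total measure at most $CL\Lambda H^2$.

*Step 2: the coefficient $\mathcal U$.* We define Lipschitz functions $(u,u^*,\omega)$ of $(x_1,x_2)$ by modifying $(x_1,x_2,x_2)$ on certain rectangles. For this we use Lemma 2.3 with a small $\varepsilon$.

In case (P) we use the laminate of Lemma 6.1 in each wall. There we put $\mathcal U=a^{2/p}I$, where $a$ belongs to the nearest atom.

In case (O) we keep $\omega=x_2$. In each link we use the laminate with the two equally weighted atoms

$$\xi=(1\pm\tfrac12,\ \pm\tfrac12),\qquad\sigma=(1\mp\tfrac12,\ \pm\tfrac12).$$

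There we take $\mathcal U$ diagonal, with entries $\sigma_i/(|\xi_i|^{p-2}\xi_i)$ for $i=1,2$, computed at the nearest atom. The remaining diagonal entries equal $1$.

Elsewhere we put $\mathcal U=I$. The ellipticity bounds depend only on $p$. If $N\ge3$, we also multiply $u-x_1$ by a cut-off function of $x'$. We choose it to vanish on the boundary, to equal $1$ at distance greater than $\sqrt\varepsilon$ from it, and to have gradient $O(\varepsilon^{-1/2})$.

Let $A=A_{\mathcal U}$, and let $\sigma=(\partial_2u^*,-\partial_1u^*,0)$. We write $o(1)$ for quantities that tend to zero with $\varepsilon$ when $L$ and $t$ are fixed. Then

$$u=x_1\text{ on }\partial\Omega,\qquad|\nabla u|\le C,\qquad\operatorname{div}\sigma=0,\qquad\|A(\nabla u)-\sigma\|_q=o(1). \tag{16}$$

By (2), (5) and Proposition 3.1, it follows that $\|y(\mathcal U)-u\|_\infty=o(1)$.

On the wires, $\nabla u=A(\nabla u)=e_1$. On the support of $\zeta$ we have, for all vectors $\eta$,

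$$|\eta|_{\nabla u}\ge c|\eta_1|\ \text{ in the contacts},\qquad|\eta|_{\nabla u}\ge c|\eta_2|\ \text{ in the links}. \tag{17}$$

Moreover, $|\nabla\omega|\le C^m$. On the support of $\zeta$, the mean of $|\nabla\omega|_{\nabla u}^2$ over each wall is at most $2^{-m}+o(1)$. In case (O) this mean is zero.

*Step 3: a test function and the coefficient $\mathcal V$.* Let $S_j=\min\{j,L-j\}/L$, and put

$$\Gamma_{jk}=2^{-k}S_j\ \text{ if }j\equiv k\!\!\pmod2,\qquad\Gamma_{jk}=2^{1-k}S_j\ \text{ otherwise}.$$

For $1\le k\le n$, let $G_k(x_1)$ be the continuous function that equals $\Gamma_{jk}$ on $C_j$ and is affine in between. Put $G_0=G_{n+1}=0$. Define $G=G_k$ for $x_2\in I_k$,

$$G=G_k+\frac{\omega-\inf I_k'}d\,(G_{k+1}-G_k)\quad\text{for }x_2\in I_k',$$

and $G=0$ elsewhere. The function $\Phi=G\zeta$ is Lipschitz, vanishes on $\partial\Omega$, and satisfies $|\nabla\Phi|\le\Lambda^C$. On each link $G$ is constant, because $\Gamma_{jk}=\Gamma_{j,k+1}$ for $j\equiv k$.

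Let $\Theta$ be the union of the contacts and the gaps. Then $\nabla\Phi=0$ outside $W\cup\Theta$. Since $|G_k'|\le CL$, Step 2 gives, for small $\varepsilon$,

$$\int_\Theta|\nabla\Phi|_{\nabla u}^2\le C\Big(L\Lambda H^2+L^2nd+\frac{n2^{-m}}d\Big)\le C\frac H\Lambda. \tag{18}$$

Put $b=-\operatorname{sign}\partial_1G$ on $W$ and $b=0$ elsewhere. Define $\mathcal V$ by $A_{\mathcal V}=(1+tb)A$. Then $\|\mathcal U-\mathcal V\|_\infty\le t$. Let $v=y(\mathcal V)$ and $z=v-u$, and set

$$E=\int_\Omega\big(A(\nabla v)-A(\nabla u)\big)\cdot\nabla z.$$

Testing the equation for $v$ with $z$ and using (16), we get $E\le2t\int_W|\partial_1z|+o(1)$. By (2), for small $\varepsilon$,

$$\int_\Omega\big(|\nabla z|_{\nabla u}^2+|\nabla z|^p\big)\le CE\le Ct^2\Lambda H. \tag{19}$$

Testing with $\Phi$ instead gives

$$\int_{W\cup\Theta}\big(A(\nabla v)-A(\nabla u)\big)\cdot\nabla\Phi=-t\int_Wb\,A(\nabla v)\cdot\nabla\Phi+o(1). \tag{20}$$

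*Step 4: linearization of* (20). By (3), (18), (19) and Hölder's inequality, the integral over $\Theta$ is bounded in absolute value by

$$CE^{1/2}\big(H/\Lambda+\Lambda^CE^{(p-2)/p}\big)^{1/2}\le CtH,$$

provided that $K_0$ is large.

On $W$ we write $A(\nabla v)-e_1=\mathbb A\nabla z+\mathcal R$. Here $\mathbb A=\operatorname{diag}\{p-1,\iota,\dots,\iota\}$, with $\iota=1$ in case (P) and $\iota=0$ in case (O). Taylor's formula gives

$$|\mathcal R|\le C\big(|\nabla z|_{e_1}^2+|\nabla z|^p+|\nabla z|^{p-1}\big).$$

By (19), $\int_W|\mathcal R|\le Ct^{2/q}$ and $\int_W|A(\nabla v)-e_1|\le Ct$. Note that $2/q>1$. On $W$ we also have $|\nabla\Phi|\le CL$ and $\partial_2\Phi=0$. For $K_0$ large and $\varepsilon$ small, (20) therefore becomes

$$(p-1)\int_W\zeta\,\partial_1G\,\partial_1z-\iota\int_Wz\,G\,\Delta\zeta=t\int_W\zeta\,|\partial_1G|+O(tH). \tag{21}$$

Since $2^k|\Gamma_{j+1,k}-\Gamma_{jk}|\ge S_j-2/L$, we have

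$$\int_W\zeta|\partial_1G|=H\sum_{j,k}2^k|\Gamma_{j+1,k}-\Gamma_{jk}|\ge cHnL. \tag{22}$$

Since $0\le G_k\le2^{-k}$, the second term on the left of (21) is at most $CHn\|z\|_\infty$ in absolute value.

*Step 5: cancellation in the network.* For $1\le j\le L-1$, let $Z_{jk}$ be the mean of $z$ over $P_{jk}$ with weight $\zeta$. Put $Z_{0k}=Z_{Lk}=0$, and recall that $z=0$ on $\partial\Omega$.

The weighted mean of $z$ over either side of $P_{jk}$ normal to $e_1$ differs from $Z_{jk}$ by at most $H^{-1}\int_{P_{jk}}\zeta|\partial_1z|$. If $P_{jk}$ and $P_{j,k+1}$ lie in one link, then $|Z_{jk}-Z_{j,k+1}|$ is at most $H^{-1}$ times the integral of $\zeta|\partial_2z|$ over that link. By (17) and (19), the sum of all these differences is at most

$$CH^{-1}(L\Lambda H^2)^{1/2}E^{1/2}\le CtL^{1/2}\Lambda^{-3}\le Ct/L. \tag{23}$$

We integrate along each wire and note that $2^kH|\partial_1G|\le CHL$ on $W_{jk}$. Using (23) and summation by parts, we obtain

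$$\int_W\zeta\,\partial_1G\,\partial_1z=-\frac H\ell\sum_{k=1}^n\sum_{j=1}^{L-1}2^k\big(\Gamma_{j+1,k}-2\Gamma_{jk}+\Gamma_{j-1,k}\big)Z_{jk}+O(tH). \tag{24}$$

Let $T_j=S_{j+1}-2S_j+S_{j-1}$. This equals $-2/L$ for $j=L/2$ and vanishes for all other $j$. Inside the double sum, the coefficient of $Z_{jk}$ is

$$2S_j+2T_j\ \text{ if }j\equiv k\!\!\pmod2,\qquad-2S_j+T_j\ \text{ otherwise}.$$

The terms $\pm2S_jZ_{jk}$ that belong to one link combine to $2S_j(Z_{jk}-Z_{j,k+1})$. By (23), they contribute $O(t/L)$ in total to the sum. For each $j$, at most two such terms are unpaired, and these contribute at most $CL\|z\|_\infty$. The terms with $T_j$ contribute at most $4(n/L)\|z\|_\infty=4L\|z\|_\infty$. Hence

$$\Big|\int_W\zeta\,\partial_1G\,\partial_1z\Big|\le CHn\|z\|_\infty+CtH.$$

Together with (21) and (22), this gives $c\,tHnL\le CHn\|z\|_\infty+CtH$. So $\|z\|_\infty\ge cLt$ for large $L$. Finally, $\|y(\mathcal V)-y(\mathcal U)\|_\infty\ge\|z\|_\infty-o(1)$, and we choose $\varepsilon$ small enough. □

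**Remark 6.2.** For $p>4$, Corollary 4.2 cannot hold with uniform $r>2$ and $C$. Otherwise (12) and Lemma 2.2 would give a Lipschitz estimate, contrary to Theorem 3.4.

## 7. Optimality conditions

In this section we assume (6), and the flux is (P) with $2\le p\le4$. Given $y_d\in L^p(\Omega)$ and a convex set $U_{ad}\subset\mathcal M^{\alpha,\beta}$, we consider the problem

$$\text{Minimize}\quad\int_\Omega|y(\mathcal U)-y_d|^p\,dx\qquad\text{over }\mathcal U\in U_{ad}. \tag{25}$$

Convexity allows for pointwise bounds and for divergence constraints of the kind used in [10]. Fix $\mathcal U_0\in U_{ad}$, and put $u=y(\mathcal U_0)$ and $\Omega_0=\{\nabla u\ne0\}$. For a bounded symmetric field $\mathcal V$ let

$$F_{\mathcal V}=\frac d{d\theta}A_{\mathcal U_0+\theta\mathcal V}(\nabla u)\Big|_{\theta=0}.$$

With $\mathbb A=D_\xi A_{\mathcal U_0}(\nabla u)$, the linearized operator has the form

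$$\mathfrak a(z,\varphi)=\int_\Omega\big(\mathbb A\nabla z\cdot\nabla\varphi+(p-1)\kappa|u|^{p-2}z\varphi\big)\,dx.$$

For bounded $\varphi\in W_0^{1,p}(\Omega)$, test (1) with $\varphi^2(u-\|u\|_\infty)$. Since $f\ge0$, this gives $\int\varphi^2d\mu\le C\mathfrak a(\varphi,\varphi)$.

Let $\mathbb H$ be the closure of the corresponding pairs $(\varphi,\nabla\varphi)$ in $L^2(d\mu+\kappa|u|^{p-2}dx)\times L^2(|\nabla u|^{p-2}dx)^N$. Then $\mathfrak a$ is an equivalent scalar product on $\mathbb H$. We keep the notation $(\varphi,\nabla\varphi)$ for its elements.

**Theorem 7.1.** (i) *For every bounded symmetric $\mathcal V$, the quotients $z_\theta=(y(\mathcal U_0+\theta\mathcal V)-u)/\theta$ converge weakly-$*$ in $L^\infty(\Omega_0)$ as $\theta\to+0$. Their limit is the solution $z_{\mathcal V}\in\mathbb H$ of*

$$\mathfrak a(z_{\mathcal V},\varphi)=-\int_\Omega F_{\mathcal V}\cdot\nabla\varphi\,dx\qquad\forall\varphi\in\mathbb H, \tag{26}$$

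*and $\|z_{\mathcal V}\|_{L^\infty(\Omega_0)}\le C\|\mathcal V\|_\infty$.*

(ii) *Let $\mathcal U_0$ solve* (25), *and let $|\Omega\setminus\Omega_0|=0$. Put $h=p|u-y_d|^{p-2}(u-y_d)$ and $h_i=h\chi_{\{|h|\le i|\nabla u|^p\}}$. Let $\psi_i\in\mathbb H$ solve the adjoint equation*

$$\mathfrak a(\psi_i,\varphi)=-\int_\Omega h_i\varphi\,dx\qquad\forall\varphi\in\mathbb H.$$

*Then $\nabla\psi_i$ converges in $L^1(|\nabla u|^{p-1}dx)^N$ to a field $\Psi$, and*

$$\int_\Omega F_{\mathcal U-\mathcal U_0}\cdot\Psi\,dx\ge0\qquad\forall\,\mathcal U\in U_{ad}. \tag{27}$$

*Proof.* (i) Theorem 3.2, applied in $\mathcal M^{\alpha/2,2\beta}$, gives $\|z_\theta\|_\infty\le C\|\mathcal V\|_\infty$ for small $\theta$. The remaining passage to the limit is of a familiar type; compare [2, 16].

Let $\mathbb A_\theta$ be the mean of $D_\xi A_{\mathcal U_0+\theta\mathcal V}$ over the segment from $\nabla u$ to $\nabla u+\theta\nabla z_\theta$. Testing the difference of the equations with $z_\theta$ shows that $\mathbb A_\theta^{1/2}\nabla z_\theta$ is bounded in $L^2$. It also shows that $z_\theta$ is bounded in $\mathbb H$ and that $\theta z_\theta\to0$ in $W_0^{1,p}(\Omega)$.

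Take a sequence along which $z_\theta\rightharpoonup z$ in $\mathbb H$ and $\mathbb A_\theta\to\mathbb A$ a.e. By Egorov's theorem, $\mathbb A_\theta^{1/2}\nabla z_\theta\rightharpoonup\mathbb A^{1/2}\nabla z$ in $L^2(\{\mathbb A\ne0\})$. By Vitali's theorem, $\mathbb A_\theta^{1/2}\nabla\varphi\to\mathbb A^{1/2}\nabla\varphi$ in $L^2(\Omega)$ for $\varphi\in W_0^{1,p}(\Omega)$. The coefficient of the zero order term converges uniformly. Hence $z$ solves (26).

This solution is unique, so the whole family converges weakly in $L^2(\mu)$. Being bounded, it also converges weakly-$*$ in $L^\infty(\Omega_0)$.

(ii) With $\xi=\nabla u$ and $\eta=\mathcal V\xi$, we have on $\Omega_0$

$$F_{\mathcal V}=(\mathcal U_0\xi\cdot\xi)^{\frac{p-2}2}\Big(\eta+\frac{p-2}2\,\frac{\eta\cdot\xi}{\mathcal U_0\xi\cdot\xi}\,\mathcal U_0\xi\Big).$$

The bracket is a linear function of $\eta$ with uniformly bounded inverse. Every vector $\eta$ equals $\mathcal V\xi$ for a symmetric matrix with $|\mathcal V|\le3|\eta|/|\xi|$. Thus every field $F$ with $|F|\le|\nabla u|^{p-1}$ equals $F_{\mathcal V}$ for some $\mathcal V$ with $\|\mathcal V\|_\infty\le C$.

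By (26) and the adjoint equation,

$$\int_\Omega F_{\mathcal V}\cdot\nabla\psi_i=\int_\Omega h_iz_{\mathcal V}. \tag{28}$$

Together with (i), this yields $\int|\nabla u|^{p-1}|\nabla\psi_i-\nabla\psi_j|\le C\|h_i-h_j\|_1$. Since $h_i\to h$ in $L^1(\Omega)$, the limit $\Psi$ exists.

Finally, let $\mathcal V=\mathcal U-\mathcal U_0$. By (i), the right derivative of the cost along $\mathcal U_0+\theta\mathcal V$ equals $\int hz_{\mathcal V}$, and it is nonnegative by optimality. Letting $i\to\infty$ in (28) gives (27). □

**Remark 7.2.** The bound for the adjoint states is a conclusion here, and no analogue of the $\mathcal H$-property is assumed. The condition $|\Omega\setminus\Omega_0|=0$ is needed only in part (ii), and only at the optimal state.
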